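# Robust Sparse Covariance Matrix Estimation for High-Dimensional Compositional Data with Arbitrarily Unequal Variances

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Existing spectral-norm rates for the basis covariance matrix of compositional data depend on one bound for the variances of all parts. We give each part its own scale, and measure sparsity (a weak $\ell_q$ ball of radius $s$, $0\le q<1$), fourth moments and estimation error relative to these scales. For $p>4s$ parts and small $\log p/n$, we construct a positive-definite estimator whose error is bounded by an explicit function of the scales. Whenever this function is at most one, it is the minimax error at confidence level $1-1/p$, up to constants when $0<q<1$ and up to a further factor of four in $s$ when $q=0$. In the same range the scales need not be known, provided they are comparable to the standard deviations. Unequal variances can change the exponent of the rate, although they would have no effect on it if the basis were observed. With equal scales, the bound sharpens the main rate of Li, Srinivasan, Chen, and Xue (2023) under their moment and sparsity assumptions.

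## 1. Introduction

Sales shares, budget shares and microbial relative abundances record how a total is divided and discard the total itself. Dependence among such proportions is usually described through the covariance matrix $\Sigma$ of the logarithms of the unobserved amounts, which are called the basis (Aitchison 1982). These logarithms can be heavy-tailed. They can also vary on very different scales: a staple sells steadily, while a seasonal item may fluctuate by orders of magnitude.

Cao, Lin, and Li (2019) estimated a sparse $\Sigma$ by thresholding the covariance matrix $\Gamma$ of the centered log-ratio (clr) vector $\mathbf Z$. Li, Srinivasan, Chen, and Xue (2023) replaced their sub-Gaussian assumption by $\max_jEZ_j^4\le\kappa^2$. Write $\lambda=\sqrt{\log p/n}$ and
$$U(q,s_0,M)=\Big\{\Sigma\succ0:\ \max_j\sigma_{jj}\le M,\ \max_i\sum_j|\sigma_{ij}|^q\le s_0\Big\}.$$
Their Theorem 1 states that, when $\lambda\to0$, their M-COAT estimator satisfies
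$$\|\hat\Sigma-\Sigma\|_2=O_p\{s_0(\lambda+s_0/p)^{1-q}\}\tag{1}$$
uniformly on this class. He et al. (2021) obtained the rate $s_0\lambda^{1-q}$ under four moments when $s_0=O(p\lambda)$ and the variances are bounded above and below. Molstad, Ekvall, and Suder (2024) gave Frobenius bounds without an identification term for exactly sparse matrices and sub-Gaussian data.

These bounds are governed by the most variable part. When the basis is observed, entry-dependent thresholds remove this defect (Cai and Liu 2011; Avella-Medina et al. 2018). They do not suffice for clr data, because the transformation spreads the noise of each part over all the others. For $\Sigma=\operatorname{diag}(d_1^2,\dots,d_p^2)$,
$$\gamma_{11}-\sigma_{11}=p^{-2}\sum_jd_j^2-2d_1^2/p .\tag{2}$$
If $d_j=j^\alpha$ with $\alpha>1/2$, this difference diverges while $\sigma_{11}=1$.

In this article we allow an arbitrary vector of scales. Our estimator anchors all log-ratios at the least variable part and recovers the row of $\Sigma$ belonging to that part from two reference sets. Assuming sparsity and four moments relative to the scales, $p>4s$ and small $\lambda$, we prove the following.

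- The scaled spectral error is at most a constant times an explicit quantity $\Psi$, with probability at least $1-1/p$ (Theorem 1). With equal scales, this replaces $s_0/p$ in (1) by $(s_0/p)^{1/q}$, and by zero when $q=0$.
- If $\Psi\le1$ and the scales are comparable to the standard deviations, the scales need not be known (Theorem 2).
- If $\Psi\le1$, no estimator has an error of smaller order at this confidence level, for any vector of scales (Theorem 3). When $q=0$, the lower bound is proved at sparsity $4s$.

For example, let $d_j=j^\alpha$, with $0<q<1$, $0<\alpha<1/q$, $s$ fixed and $p$ at least a constant multiple of $\lambda^{-q}$. The minimax rate is then $\lambda^{\min\{1-q,\,(1-\alpha q)^2\}}$. To our knowledge, the dependence of the optimal rate on the scales has not been studied before for compositional data.

Several ingredients are borrowed. Low-variance denominators were recommended by Greenacre, Martínez-Álvaro, and Blasco (2021), and weighted log-ratios by Greenacre and Lewi (2009). Repeated medians are due to Siegel (1982). The diagonal correction for positive definiteness is a variant of that of Choi et al. (2019). Hiding a change of moments in a rare event is a standard device (Devroye et al. 2016), and we state optimality through minimax quantiles as in Ma, Verchand, and Samworth (2024).

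Section 2 describes the model and the estimator. Section 3 states the theoretical results, Section 4 evaluates them for two variance profiles, and Section 5 concludes. The proofs follow in the Supplementary Materials.

## 2. Methodology

### 2.1. The Compositional Framework

Let $\mathbf Y\in\mathbb R^p$ be the log-basis, with covariance matrix $\Sigma=(\sigma_{ij})$. We observe $n$ independent copies of the composition $\mathbf X$, where $X_j=e^{Y_j}/\sum_le^{Y_l}$. Thus $\mathbf Y$ is seen only up to the addition of a multiple of $\mathbf 1$.

Fix $q\in[0,1)$, $K>0$ and an integer $s\ge1$, and assume throughout that $p\ge4s+1$. Let $0<d_1\le\dots\le d_p$ be scales; the ordering is only a labeling convention. For a random variable $\zeta$, write $\|\zeta\|_a=(E|\zeta|^a)^{1/a}$. We use three conditions.

**(C1)** $\Sigma\succ0$, $\sigma_{jj}\le d_j^2$ for all $j$, and $\#\{j:|\sigma_{ij}|>xd_id_j\}\le sx^{-q}$ for all $i$ and all $x\in(0,1]$.

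**(C2)** $\|Y_j-EY_j\|_4\le Kd_j$ for all $j$.

**(C3)** $\sigma_{jj}\ge d_j^2/2$ for all $j$.

Let $\mathcal P_s(d)$ be the set of laws satisfying all three. When $d_j^2=\sigma_{jj}$, the conditions ask for bounded kurtosis and for a correlation matrix whose rows lie in a weak $\ell_q$ ball (Cai and Zhou 2012). They put no restriction on the variances. To cover moment assumptions on $\mathbf Z$ alone, we also use a weaker form of (C2).

**(C2′)** $\|Y_i-Y_j-E(Y_i-Y_j)\|_4\le K(d_i+d_j)$ for all $i,j$.

With $D=\operatorname{diag}(d_1,\dots,d_p)$, the loss is
$$L(\hat\Sigma)=\|D^{-1}(\hat\Sigma-\Sigma)D^{-1}\|_2 .$$
For equal scales it is a constant multiple of the loss in (1).

### 2.2. The Proposed Method

**Robust covariances of contrasts.** Pair the observations and put $\mathbf V_a=(\mathbf Y_{2a-1}-\mathbf Y_{2a})/\sqrt2$. These vectors have mean zero and covariance $\Sigma$, and $\phi^T\mathbf V_a$ is observable whenever $\phi^T\mathbf 1=0$. Divide the pairs into $B=\lceil6\log_2p\rceil$ blocks of equal size, discarding any remainder. For contrasts $\phi$ and $\psi$, let $\mathcal M(\phi,\psi)$ be the median of the block averages of $(\phi^T\mathbf V_a)(\psi^T\mathbf V_a)$.

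Let $e_1,\dots,e_p$ be the standard basis vectors. For an anchor part $i$, the statistic
$$G^i_{jl}=\mathcal M(e_j-e_i,\,e_l-e_i)\quad\text{estimates}\quad\sigma_{jl}-\sigma_{ij}-\sigma_{il}+\sigma_{ii}.$$
It therefore remains to estimate row $i$ of $\Sigma$. We do so by estimating $\beta^i_j=\sigma_{ii}-\sigma_{ij}$ first and $\sigma_{ii}$ second.

**Reference sets.** For $x>0$, define
$$m(x)=\lceil s\min(x,1)^{-q}\rceil,\qquad N(x)=4m(x)+1 .$$
Given working scales $g_1,\dots,g_p$, let $S(x)$ consist of the $N(x)$ parts with the smallest working scales. Let $g(x)$ be the largest working scale in $S(x)$, with $g(x)=\infty$ if $N(x)>p$. Given $\Theta>0$, let $w$ be the probability vector with $w_j\propto\min(1,\Theta^2/g_j^2)$.

Each of the two stages has a median version and a weighted version:
$$\text{(B1)}\ \ \hat\beta^i_j=\operatorname*{med}_{l\in S(x)}G^i_{jl},\qquad\qquad\text{(B2)}\ \ \hat\beta^i_j=\mathcal M(e_j-e_i,\,w-e_i),$$
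$$\text{(V1)}\ \ \hat v^i=\operatorname*{med}_{j\in S(y)}\hat\beta^i_j,\qquad\qquad\text{(V2)}\ \ \hat v^i=\mathcal M(w-e_i,\,w-e_i).$$

**Calibration.** In a larger reference set the typical correlation with a given part is smaller, but the members are noisier. Put $\rho_j=d_j/d_1$, and $\rho_j=\infty$ for $j>p$. The best compromise for a median, starting from accuracy $y$, is
$$F(y)=\min_{x\ge y}\ x\,\rho_{N(x)} .\tag{3}$$
The minimum is attained at $y$ or at a jump point of $N$. The function $F$ is finite and nondecreasing, with $F(y)\ge y$ and $F(ay)\le aF(y)$ for $a\ge1$.

The weighted versions are calibrated by
$$\theta=\min\Big\{z\ge1:\ \sum_{j=1}^p\min(1,z^2/\rho_j^2)\ge s/\lambda\Big\},\tag{4}$$
with $\theta=\infty$ if the set is empty. Choosing the better version at each stage gives the accuracies
$$u=\min\{F(\lambda),\lambda\theta\},\qquad t=\min\{F(u),\lambda\theta^2\}.\tag{5}$$
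Both are at least $\lambda$. Let $\mathcal S(z,\mu)=\operatorname{sign}(z)(|z|-\mu)_+$, and let $C_0$ be a tuning constant.

> **Algorithm 1: Anchored thresholding with given scales.**
>
> *Preprocessing.* Divide all log-ratios and scales by $d_1$, so that $d_1=1$. Take $i=1$, $g=d$ and $\Theta=\theta$, and drop the superscript $i$.
>
> *Step 1.* If $u=F(\lambda)$, compute $\hat\beta_j$ by (B1), with $x$ a minimizer for $F(\lambda)$; otherwise use (B2). If $t=F(u)$, compute $\hat v$ by (V1), with $y$ a minimizer for $F(u)$; otherwise use (V2).
>
> *Step 2.* Estimate the anchor row by $\hat c_j=\mathcal S\{\hat v-\hat\beta_j,\ C_0(t+ud_j)\}$.
>
> *Step 3.* Set $T_{jl}=\mathcal S\{G_{jl}+\hat c_j+\hat c_l-\hat v,\ 5C_0(\lambda d_jd_l+t)\}$.
>
> *Output.* Return $\hat\Sigma=T+(\omega+\lambda)D^2$ in the original units, where $\omega=\max\{0,-\lambda_{\min}(D^{-1}TD^{-1})\}$.

The output is always positive definite and has the same off-diagonal zeros as $T$.

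### 2.3. A Procedure for Unknown Scales

The smallest variances are the hardest to learn, because every log-ratio involving a stable part also contains a second part. We first obtain rough upper bounds and then refine them. Let $C_1$ be a second tuning constant.

> **Algorithm 2: Anchored thresholding with estimated scales.** Split the sample into thirds.
>
> *Step 1.* On the first third, let $g_i^2$ be eight times the $(4s+1)$th smallest of $G^i_{11},\dots,G^i_{pp}$.
>
> *Step 2.* Let $\Theta$ be the smallest positive number with $\sum_j\min(1,\Theta^2/g_j^2)\ge s/(2\lambda)$, or $\infty$ if there is none. Put
> $$U=\min\Big\{\min_{x\ge\lambda}xg(x),\ \lambda\Theta\Big\},\qquad\Omega=\min\Big\{\min_{y\ge\lambda}\big[U^2+Ug(y)+y^2g(y)^2\big],\ \lambda\Theta^2\Big\}.$$
> On the second third, compute $\hat\beta^i_j$ by the version attaining $U$, and $\hat v^i$ by the version attaining $\Omega$. Set $\hat d_i^2=4(\hat v^i+C_1\Omega)$ for each $i$.
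>
> *Step 3.* Run Algorithm 1 on the last third, with the scales $\hat d$ and the same $\lambda$.

If some $g_i^2$ or $\hat d_i^2$ is not positive, we return the identity matrix. Both algorithms run in polynomial time.

## 3. Theoretical Properties

Constants denoted by $c$ and $C$ depend only on $q$ and $K$ unless stated otherwise. The tuning constants $C_0,C_1$ are sufficiently large and $c_0>0$ is sufficiently small, again depending only on $q$ and $K$. The rate is
$$\Psi=k\lambda+th,\qquad\text{where}\quad k=\min\{p,m(\lambda)\},\quad h=\sum_{j=1}^k\rho_j^{-2}.\tag{6}$$
Since $h\ge1$, the condition $\Psi\le1$ implies $t\le1$.

### 3.1. Convergence Rates

**Theorem 1.** *Suppose that $\lambda\le c_0$ and that (C1) and (C2) hold. With probability at least $1-1/p$, Algorithm 1 satisfies*
$$L(\hat\Sigma)\le C\Psi .$$
*The same holds under (C1) and (C2′) if $\theta$ is replaced by $\infty$ in both the algorithm and the rate. In that case $t=F(F(\lambda))$.*

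The first term of $\Psi$ has order $\min(s\lambda^{1-q},p\lambda)$ and does not involve the scales. The second has no larger order if, for example, $N(\lambda)\le p$ and the $N(\lambda)$ smallest scales are comparable. The remaining variances may then be arbitrarily large.

Taking equal scales gives a direct comparison with (1).

**Corollary 1.** *Let $\Sigma\in U(q,s_0,M)$ with $s_0\ge1$, and let $\max_jEZ_j^4\le\kappa^2$. Put $s=\lceil s_0M^{-q}\rceil$, and suppose that $p>4s$ and that $\lambda$ is small enough. With probability at least $1-1/p$, Algorithm 1 with $d_j=\sqrt M$ and $\theta=\infty$ satisfies*
$$\|\hat\Sigma-\Sigma\|_2\le C\big\{\min(s_0\lambda^{1-q},\,p\lambda)+s_0(s_0/p)^{(1-q)/q}\big\}.$$
*The last term is absent when $q=0$. Here the constants depend on $q$, $M$ and $\kappa$.*

This bound is never of larger order than (1), and it is of smaller order whenever $\lambda\ll s_0/p\ll1$. In the excluded range $p\le4s$, the bound (1) is already attained by the constant estimator $MI$.

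**Theorem 2.** *Suppose that $\lambda\le c_0$ and $t\le1$. For every law in $\mathcal P_s(d)$, Algorithm 2, which uses neither $d$ nor its ordering, satisfies $L(\hat\Sigma)\le C\Psi$ with probability at least $1-1/p$.*

### 3.2. Optimality

Put $s'=s$ if $q>0$, and $s'=4s$ if $q=0$.

**Theorem 3.** *Let $K\ge2$. Let $\lambda\in(0,1]$ be arbitrary, and compute $k$, $h$ and $t$ from it. For every $n$, every $d$ and every estimator $\hat\Sigma$, which may depend on $d$,*
$$\sup_{\mathcal P_{s'}(d)}P\big\{L(\hat\Sigma)\ge c\,[k\lambda+\min(t,1)h]\big\}\ge\tfrac12e^{-n\lambda^2/2}.$$

Let $\mathcal R_s(d)$ be the infimum of the numbers $r$ for which some estimator has $P\{L(\hat\Sigma)>r\}\le1/p$ throughout $\mathcal P_s(d)$. For $\lambda=\sqrt{\log p/n}$, the right side in Theorem 3 equals $p^{-1/2}/2$, which exceeds $1/p$ because $p\ge5$. Theorems 1 and 3 therefore give the following.

**Corollary 2.** *Let $K\ge2$, $\lambda=\sqrt{\log p/n}\le c_0$ and $t\le1$. If $0<q<1$, then $\mathcal R_s(d)\asymp\Psi$. If $q=0$, then $c\,\mathcal R_s(d)\le\Psi\le C\,\mathcal R_{4s}(d)$. The constants do not depend on $d$.*

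If $t>1$, Theorem 3 shows that $\mathcal R_{s'}(d)\ge c$, so the restriction $t\le1$ excludes only cases in which this error cannot be small.

For a fixed confidence level, take $\lambda=n^{-1/2}$ in Theorem 3; the probability is then at least $0.3$. Multiplying $\lambda$ by $a\ge1$ does not increase $\theta$, $k$ or $h$, and multiplies $t$ by at most $a$. Thus, for $t\le1$, this lower bound is within a factor of order $\sqrt{\log p}$ of $\Psi$.

## 4. Two Variance Profiles

In this section $K\ge2$ and $\lambda=\sqrt{\log p/n}$.

**Corollary 3 (power-law scales).** *Fix $0<q<1$, $\alpha>0$ and $s$. Let $d_j=j^\alpha$, $\lambda\to0$ and $p\ge N(\lambda)$. If $\alpha q<1$, then*
$$\mathcal R_s(d)\asymp\lambda^{\min\{1-q,\ (1-\alpha q)^2\}},$$
*with constants depending also on $\alpha$ and $s$. If $\alpha q\ge1$, no estimator is uniformly consistent on $\mathcal P_s(d)$.*

The usual rate $\lambda^{1-q}$ therefore holds exactly up to $\alpha=1/(1+\sqrt{1-q})$. This range extends beyond $\alpha=1/2$, past which the clr bias (2) diverges. The square in the exponent comes from applying $F$ twice, and Theorem 3 shows that it cannot be avoided. If $\mathbf Y$ were observed, one could divide each coordinate by $d_j$, and the rate would not depend on $\alpha$.

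**Corollary 4 (one stable part).** *Let $q=0$, $s\ge4$ and $\lambda\le c_0$. Let $d_1=1$ and $d_2=\dots=d_p=\rho\ge1$, with $\rho^2\min(\lambda,s/p)\le1$. Then*
$$\mathcal R_s(d)\asymp s\lambda+\rho^2\min(\lambda,s/p).$$

A term in $s/p$, which Corollary 1 removes for equal scales, thus becomes unavoidable once a single part is much more stable than the others.

## 5. Conclusion

Under four moments, the accuracy with which a sparse basis covariance matrix can be recovered depends on the scales through the quantity (6). Anchored thresholding attains it, and does so without knowing the scales when $t\le1$ and (C3) holds. Three limitations remain. The tuning uses $q$, $s$ and $K$. For $q=0$, the general upper and lower bounds refer to sparsity levels that differ by a factor of four. At a fixed confidence level, the bounds may differ by a factor of order $\sqrt{\log p}$.

## Supplementary Materials: Proofs

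### S1. Two Lemmas

Put $r_{ij}=\sigma_{ij}/(d_id_j)$, so that $|r_{ij}|\le1$. By (C1), at most $m(x)$ entries in any row of $(r_{ij})$ exceed $x$ in absolute value. Integrating (C1) over $x$ gives, for all $i$ and $y>0$,
$$\sum_j|r_{ij}|\le\frac s{1-q},\qquad\sum_j\min(|r_{ij}|,\lambda)\le\frac{k\lambda}{1-q},\qquad\sum_j\min(|r_{ij}|,y)^2\le2y^2\min\{p,m(y)\}.\tag{7}$$
Both lemmas apply to the full sample or to a third of it. In either case the block length $\ell$ is at least $c\lambda^{-2}$ when $\lambda\le c_0$.

**Lemma 1.** *Suppose that $(\phi^T\mathbf V)(\psi^T\mathbf V)=\zeta_1+\zeta_2+\zeta_3$, where the $\zeta$'s are functions of $\mathbf V$. With probability at least $1-p^{-6}$,*
$$|\mathcal M(\phi,\psi)-\phi^T\Sigma\psi|\le C\big(\lambda\|\zeta_1\|_2+\lambda^{1/2}\|\zeta_2\|_{4/3}+\|\zeta_3\|_1\big).$$

*Proof.* For independent centered variables and $1\le a\le2$, we have $E|\sum_i\chi_i|^a\le2\sum_iE|\chi_i|^a$ (von Bahr and Esseen 1965). Hence the expected absolute error of one block average is at most
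$$\Delta=\ell^{-1/2}\|\zeta_1\|_2+4\ell^{-1/4}\|\zeta_2\|_{4/3}+2\|\zeta_3\|_1 .$$
A block errs by more than $16\Delta$ with probability at most $1/16$. At least half of the blocks do so with probability at most $2^B16^{-B/2}\le p^{-6}$. Otherwise the median errs by at most $16\Delta$. ∎

**Lemma 2.** *Assume (C1) and (C2). Let $g$ and $\Theta$ be fixed, with $g_j\ge d_j$ for all $j$. If $w$ is used, assume also that $\sum_j\min(1,\Theta^2/g_j^2)\ge s/(2\lambda)$. Put $U=xg(x)$ for (B1) and $U=\lambda\Theta$ for (B2). With probability at least $1-2p^{-3}$, the following hold for all $i,j,l$ and all $x,y\ge\lambda$ with $N(x),N(y)\le p$:*

*(a) $|G^i_{jl}-(\sigma_{jl}-\sigma_{ij}-\sigma_{il}+\sigma_{ii})|\le C\lambda(d_i+d_j)(d_i+d_l)$.*

*(b) $|\hat\beta^i_j-\beta^i_j|\le C(U+\lambda d_i)(d_i+d_j)$.*

*(c) For (V1), $|\hat v^i-\sigma_{ii}|\le C(U+\lambda d_i)\{d_i+g(y)\}+yd_ig(y)$.*

*(d) For (V2), $|\hat v^i-\sigma_{ii}|\le C\lambda(d_i+\Theta)^2$.*

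*The statements that do not involve $w$ need only (C2′) in place of (C2).*

*Proof.* We apply Lemma 1 to at most $p^3+p^2+p\le2p^3$ statistics, none of which depends on $x$ or $y$. Part (a) follows by taking the whole product as $\zeta_1$.

Consider (B1). By (a),
$$|G^i_{jl}-\beta^i_j|\le|\sigma_{jl}|+|\sigma_{il}|+C\lambda(d_i+d_j)(d_i+d_l).$$
All but at most $2m(x)$ of the $4m(x)+1$ indices $l\in S(x)$ satisfy both $|r_{jl}|\le x$ and $|r_{il}|\le x$. For these indices the right side is at most $C(U+\lambda d_i)(d_i+d_j)$, because $\lambda d_l\le xd_l\le U$. They form a majority, so the median obeys the same bound.

For the weighted versions, $w_l\le(2\lambda/s)\min(1,\Theta^2/d_l^2)$. Therefore $w_ld_l\le2\lambda\Theta/s$ and $w_ld_l^2\le2\lambda\Theta^2/s$. By (7),
$$|(\Sigma w)_j|\le C\lambda\Theta d_j,\qquad\|w^T\mathbf V\|_2^2=w^T\Sigma w\le\frac s{1-q}\sum_lw_l^2d_l^2\le C\lambda\Theta^2 .\tag{8}$$
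The target of (B2) is $\beta^i_j+(\Sigma w)_j-(\Sigma w)_i$, so its bias is at most $C\lambda\Theta(d_i+d_j)$. Apply Lemma 1 with $\zeta_1=-(V_j-V_i)V_i$ and $\zeta_2=(V_j-V_i)\,w^T\mathbf V$. Hölder's inequality gives $\|\zeta_1\|_2\le C(d_i+d_j)d_i$ and $\|\zeta_2\|_{4/3}\le C(d_i+d_j)\lambda^{1/2}\Theta$. This completes (b).

For (c), a majority of the indices $j\in S(y)$ satisfy $|\beta^i_j-\sigma_{ii}|=|\sigma_{ij}|\le yd_ig(y)$. Combine this with (b).

For (d), the target of (V2) is $\sigma_{ii}-2(\Sigma w)_i+w^T\Sigma w$. Use (8) and Lemma 1 with $\zeta_1=V_i^2$, $\zeta_2=-2V_i\,w^T\mathbf V$ and $\zeta_3=(w^T\mathbf V)^2$. ∎

### S2. Proof of Theorem 1

Take $d_1=1$ and work on the event of Lemma 2, where $U=u\ge\lambda$. If (V1) is used, then $t=yd_{N(y)}$ with $y\ge u$. If (V2) is used, then $t=\lambda\theta^2$ with $\theta\ge1$. In both cases, for large $C_0\ge1$,
$$|G_{ij}-(\sigma_{ij}-\sigma_{1i}-\sigma_{1j}+\sigma_{11})|\le C_0\lambda d_id_j,\qquad|\hat\beta_j-\beta_j|\le C_0ud_j,\qquad|\hat v-\sigma_{11}|\le C_0t .$$
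When $\theta=\infty$, the vector $w$ is never used and (C2′) suffices.

Soft thresholding satisfies
$$|\mathcal S(z,\mu)-\sigma|\le\min(|\sigma|,2\mu)+(|z-\sigma|-\mu)_+ .\tag{9}$$
Indeed, if $|z-\sigma|\le\mu$, then $\mathcal S(z,\mu)$ lies between $0$ and $\sigma$ and within $2\mu$ of $\sigma$. The general case follows because $\mathcal S$ is 1-Lipschitz in $z$.

Put $a_j=\min(|r_{1j}|,u)$. Applying (9) in Step 2 gives $|\hat c_j-\sigma_{1j}|\le2C_0(t+a_jd_j)$. Consequently,
$$|G_{ij}+\hat c_i+\hat c_j-\hat v-\sigma_{ij}|\le C_0\lambda d_id_j+5C_0t+2C_0(a_id_i+a_jd_j).$$
Applying (9) in Step 3 now gives
$$\frac{|T_{ij}-\sigma_{ij}|}{d_id_j}\le C\Big\{\min(|r_{ij}|,\lambda)+\frac{t\,P_{ij}}{d_id_j}+\Big(\frac{a_i}{d_j}-\lambda\Big)_++\Big(\frac{a_j}{d_i}-\lambda\Big)_+\Big\},\tag{10}$$
where $P_{ij}=1\{|r_{ij}|>\lambda\}$. It suffices to bound the spectral norms of the nonnegative matrices on the right.

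The first is symmetric with row sums at most $Ck\lambda$, by (7).

The second is $tD^{-1}PD^{-1}$, which is symmetric and similar to $tPD^{-2}$. Each row of $P$ has at most $k$ ones, so the row sums of $PD^{-2}$ are at most $h$. The norm of the second matrix is thus at most $th$.

For the last two, put $b_j=d_j^{-1}1\{j<N(\lambda)\}$, so that $\|b\|_2^2\le4h$. If $j\ge N(\lambda)$, then $a_i\le u\le F(\lambda)\le\lambda d_j$. Hence $(a_i/d_j-\lambda)_+\le a_ib_j$ for all $i,j$, and each of these matrices has norm at most $2\|a\|_2\sqrt h$. We bound $\|a\|_2$ by the last inequality in (7), which applies with any $y\ge u$.

- If $t=\lambda\theta^2$, take $y=u$. Since $u^2\le\lambda^2\theta^2=\lambda t$, we get $\|a\|_2^2h\le2(k\lambda)(th)\le\Psi^2$.
- If $t=yd_{N(y)}$ with $y\ge u$, then $m(y)\le k$, so $h\ge m(y)/d_{N(y)}^2$. Hence $\|a\|_2^2\le2y^2m(y)\le2t^2h$, and $\|a\|_2^2h\le2\Psi^2$.

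We conclude that $L(T)\le C\Psi$. Since $\Sigma\succ0$, Weyl's inequality gives $\omega\le L(T)$. Therefore $L(\hat\Sigma)\le2L(T)+\lambda\le C\Psi$. ∎

### S3. Proof of Theorem 2

Take $d_1=1$ for notational convenience. We use Lemma 2 once on each third, conditionally on the earlier thirds. The total failure probability is at most $6p^{-3}\le1/p$.

*Step 1.* For each $i$, at most $4^qs\le4s$ indices $j$ have $|r_{ij}|>1/4$. For every other $j$, (C3) gives $\operatorname{var}(Y_i-Y_j)\ge(d_i^2+d_j^2)/4$. Lemma 2(a) then yields $G^i_{jj}\ge d_i^2/8$ for small $\lambda$. It also yields $G^i_{jj}\le2(d_i+d_j)^2$ for all $j$. Thus
$$d_i\le g_i\le8\max(d_i,d_{4s+1}).$$
It follows that $g(x)\le8d_{N(x)}$ for all $x$. If $\theta<\infty$ and $\lambda\le1/8$, then
$$\sum_{j>4s}\min\{1,(8\theta)^2/g_j^2\}\ge s/\lambda-4s\ge s/(2\lambda).$$
Hence $\Theta\le8\theta$, and so $U\le8u$.

*Step 2.* Apply Lemma 2(c) or (d), the inequality $y\ge\lambda$, and the arithmetic–geometric mean inequality. For small $\lambda$ and large $C_1$ they give
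$$|\hat v^i-\sigma_{ii}|\le d_i^2/4+C_1\Omega .$$
By (C1) and (C3), $d_i^2\le\hat d_i^2\le5d_i^2+8C_1\Omega$.

If $t=\lambda\theta^2$, then $\Omega\le64t$. Otherwise $t=yd_{N(y)}$ for some $y\ge u$. Then $U\le8t$, $Ug(y)\le64t$ and $yg(y)\le8t$. Since $t\le1$, in both cases $\Omega\le192$. Therefore $d_i\le\hat d_i\le\bar Cd_i$ for all $i$, with a constant $\bar C\ge1$.

*Step 3.* Conditions (C1) and (C2) remain true when the scales are increased, so Theorem 1 applies with $\hat d$. Use hats for the quantities (3)–(6) computed from the sorted $\hat d$. We have $\rho_j/\bar C\le\hat\rho_j\le\bar C\rho_j$. This gives
$$\hat F\le\bar CF,\qquad\hat\theta\le\bar C\theta,\qquad\hat u\le\bar Cu,\qquad\hat h\le\bar C^2h .$$
Also $\hat F(\hat u)\le\bar CF(\bar Cu)\le\bar C^2F(u)$, so $\hat t\le\bar C^2t$ and $\hat\Psi\le\bar C^4\Psi$. Finally, the loss scaled by $d$ is at most $\bar C^2$ times the loss scaled by $\hat d$. ∎

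### S4. Proof of Theorem 3

Take $d_1=1$. Fix $\delta\in(0,1/16]$, with $(2\delta)^q\le1/9$ if $q>0$. Let $\xi$ equal $\pm2/\lambda$ with probability $\lambda^2/8$ each, and zero otherwise. Then $E\xi=0$, $E\xi^2=1$ and $\|\xi\|_4=\sqrt{2/\lambda}$.

We construct two pairs $(\mathbf Y^{(0)},\mathbf Y^{(1)})$ whose compositions coincide when $\xi=0$. For such a pair, the two samples coincide with probability at least $(1-\lambda^2/4)^n\ge e^{-n\lambda^2/2}$. On this event, any estimator has loss at least half of the separation
$$\|D^{-1}(\Sigma^{(1)}-\Sigma^{(0)})D^{-1}\|_2$$
under one of the two laws. It therefore suffices to find pairs in $\mathcal P_{s'}(d)$ with separations at least $ck\lambda$ and $c\min(t,1)h$.

In each construction, coordinate $j$ will be a centered Gaussian variable of variance at most $d_j^2$ plus an independent multiple of $\xi$. The square of the coefficient of $\xi$ will be at most $2\delta\lambda d_j^2$. The $L^4$ norm of the coordinate is then at most $(3^{1/4}+2\sqrt\delta)d_j\le2d_j$, which verifies (C2).

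*First pair.* Let $\mathbf Y^{(0)}\sim N(0,D^2/2)$ be independent of $\xi$, and put
$$Y^{(1)}_j=Y^{(0)}_j+\sqrt{\delta\lambda}\,d_j\,\xi\,1\{j\le k\}.$$
The scaled covariance changes by $\delta\lambda$ on a $k\times k$ block, so the separation is $\delta k\lambda$. If $q=0$, then $k\le s$. If $q>0$ and $x<\delta\lambda$, then $k\le2s\lambda^{-q}\le sx^{-q}$. Hence (C1) holds, and (C3) is clear.

If $\theta=1$, then $th\le k\lambda$ and the proof is complete. Assume from now on that $\theta>1$.

*Second pair.* Put $\tau=\delta\min(t,1)$ and partition $\{1,\dots,p\}$ into
$$I_1=\{j<N(u)\},\qquad I_2=\{N(u)\le j<N(\lambda)\},\qquad I_3=\{j\ge N(\lambda)\},$$
with indicator vectors $\mathbf 1_1,\mathbf 1_2,\mathbf 1_3$. Suppose first that $I_3$ is nonempty, and set
$$\vartheta=\min\{\theta,d_{N(\lambda)}\},\qquad\nu=\delta\lambda\vartheta^2 .$$
By (3) and (5), $u\le\lambda\vartheta$ and $t\le ud_{N(u)}$. Together with $t\le\lambda\theta^2$, these give $t\le\lambda\vartheta^2$. Consequently,
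$$\tau\le\nu,\qquad\tau^2/\nu\le\delta\lambda d_j^2\ \ (j\in I_2),\qquad\tau+\nu\le2\delta\lambda d_j^2\ \ (j\in I_3).\tag{11}$$

Cut $I_3$ into consecutive blocks $J_1,J_2,\dots$ of size $s$, the last possibly smaller. Let $f_i=\min_{j\in J_i}d_j$ and $Q=\frac12\sum_if_i^2\mathbf 1_{J_i}\mathbf 1_{J_i}^T$. Since $\theta>1$ and $\vartheta\le\theta$, the definition (4) and continuity imply $\sum_{j\in I_3}\vartheta^2/d_j^2\le s/\lambda$. Since $f_{i+1}\ge d_j$ for all $j\in J_i$,
$$\sum_if_i^{-2}\le\vartheta^{-2}+\frac1s\sum_{j\in I_3}d_j^{-2}\le\frac2{\lambda\vartheta^2}.$$
By the Cauchy–Schwarz inequality, for every $z\in\mathbb R^p$,
$$(\tau+\nu)(\mathbf 1_3^Tz)^2\le2(\tau+\nu)\Big(\sum_if_i^{-2}\Big)z^TQz\le8\delta\,z^TQz\le z^TQz .$$
We may therefore take $\varepsilon\sim N\{0,\ D^2/2+Q-(\tau+\nu)\mathbf 1_3\mathbf 1_3^T\}$. Let $\eta\sim N(0,1)$, with $\varepsilon$, $\eta$ and $\xi$ independent, and define
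$$\mathbf Y^{(0)}=\varepsilon+\sqrt\tau\,\eta\,(\mathbf 1_2+\mathbf 1_3)+\xi\Big(\frac\tau{\sqrt\nu}\mathbf 1_2-\sqrt\nu\,\mathbf 1_3\Big),$$
$$\mathbf Y^{(1)}=\varepsilon-\sqrt\tau\,\eta\,\mathbf 1_1+\xi\sqrt{\tau+\nu}\,\mathbf 1_3 .$$
If $I_3$ is empty, delete all terms involving $\xi$, $\nu$ or $Q$, here and below.

When $\xi=0$, the two vectors differ by $\sqrt\tau\,\eta\,\mathbf 1$, so their compositions coincide. The covariance that $\eta$ creates between $I_2$ and $I_3$ is canceled by $\xi$, and we obtain
$$\Sigma^{(0)}=D^2/2+Q+(\tau+\tau^2/\nu)\mathbf 1_2\mathbf 1_2^T,\qquad\Sigma^{(1)}=D^2/2+Q+\tau\mathbf 1_1\mathbf 1_1^T .$$
Both matrices are positive definite, with diagonal entries in $[d_j^2/2,d_j^2]$. The required bounds on the coefficients of $\xi$ are those in (11). Since $I_1\cup I_2\supseteq\{1,\dots,k\}$, the separation is at least
$$\tau\max\Big(\sum_{j\in I_1}d_j^{-2},\ \sum_{j\in I_2}d_j^{-2}\Big)\ge\tau h/2 .$$

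It remains to verify sparsity. Rows in $I_3$ have at most $s$ nonzero entries. If $q=0$, then $I_2$ is empty and $|I_1|=4s$, so we are done.

Let $q>0$, fix $x\in(0,1]$ and put $z=x/(2\delta)$. For a row $i\in I_1$, the nonzero off-diagonal entries have $j\in I_1$ and $r_{ij}\le2\delta\min(1,t/d_j)$. Suppose that such an entry exceeds $x$. Then $z<1$, and we claim that $j<N(z)$.

- If $z\le u$, then $j<N(u)\le N(z)$.
- If $z>u$, then $zd_j<t\le F(u)\le z\rho_{N(z)}$, so again $j<N(z)$.

For a row $i\in I_2$, we have $t\le ud_i$. Its nonzero off-diagonal entries thus have $j\in I_2$ and $r_{ij}\le2\delta\min(1,u/d_j)$. The same argument applies with $(\lambda,u)$ in place of $(u,t)$.

Counting the diagonal, a row in $I_1\cup I_2$ therefore has at most one entry above $x$ if $z\ge1$. If $z<1$, it has at most
$$N(z)\le9sz^{-q}=9(2\delta)^qsx^{-q}\le sx^{-q}$$
such entries. This verifies (C1). ∎

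### S5. Proofs of Corollaries 1, 3 and 4

*Corollary 1.* Markov's inequality gives (C1). Since $Y_i-Y_j=Z_i-Z_j$, (C2′) holds with $K=2\sqrt{\kappa/M}$. With equal scales, $h=k$ and $t=\max(\lambda,x_0)$. Here $x_0=0$ if $q=0$, and otherwise
$$x_0=\{s/\lfloor(p-1)/4\rfloor\}^{1/q}\le(8s/p)^{1/q}.$$
Hence $\Psi\le2k\lambda+px_0$, and $k\lambda\le\min(2s\lambda^{1-q},p\lambda)$. Apply the second statement of Theorem 1. ∎

*Corollary 3.* We have $k\asymp\lambda^{-q}$. If $\alpha q<1$, then $F(y)\asymp y^{1-\alpha q}$ for $\lambda\le y\le1$, and so $t\le C\lambda^{(1-\alpha q)^2}\to0$.

For $\alpha\le1/2$, we have $h\le k^{1-2\alpha}\log(ek)$. Then
$$th\le C\lambda^{1-q+\alpha^2q^2}\log(1/\lambda)=o(\lambda^{1-q}).$$
In this range $(1-\alpha q)^2>1-q$, so Corollary 2 gives the claim.

For $\alpha>1/2$, we have $h\asymp1$. Also $\sum_j\min(1,z^2j^{-2\alpha})\le Cz^{1/\alpha}$ for $z\ge1$, so $\theta\ge c\lambda^{-\alpha}$. It follows that $\lambda\theta\ge c\lambda^{1-\alpha q}$ and $\lambda\theta^2\ge c$. If $\alpha q<1$, then $u\asymp\lambda^{1-\alpha q}$ and $t\asymp\lambda^{(1-\alpha q)^2}$, and Corollary 2 again applies.

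If $\alpha q\ge1$, then $F\ge c$ everywhere, so $t\ge c$ for every $\lambda\in(0,1]$. Theorem 3 with $\lambda=n^{-1/2}$ rules out uniform consistency. ∎

*Corollary 4.* Here $F(y)=\rho y$, so $t=\lambda\min(\rho,\theta)^2$. If $p<s/\lambda$, then $\theta=\infty$. Otherwise $\theta\le\rho$ and $\theta^2\asymp\max\{1,\rho^2s/(p\lambda)\}$. In both cases
$$t\asymp\max\{\lambda,\ \rho^2\min(\lambda,s/p)\}.$$
Since $h=1+(s-1)/\rho^2$ and $t\le\lambda\rho^2$, we have $t\le th\le t+s\lambda$. Theorem 1 gives the upper bound. Theorem 3 with $\lfloor s/4\rfloor$ in place of $s$ gives the lower bound. ∎
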